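# The Memory Cost of Reactive Control Improvisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive control improvisation (RCI), introduced by Fremont and Seshia, asks for a controller that always meets a hard constraint, meets a soft constraint with a given probability, and generates no play with probability above $\rho$, whatever the adversary does. Their construction keeps counters that can take exponentially many values. We ask how much memory is really needed when the specification is a deterministic automaton with state set $V$ and the controller is told the current state and time. If the memory may be updated randomly, one bit suffices. If updates must be deterministic, the answer is quadratic. Over a fixed alphabet, $|V|^2$ memory states suffice, up to a factor polynomial in the horizon and the bit length of $\rho$. Conversely, $\Omega(|V|^2/\log^4|V|)$ states can be necessary when both of these parameters are polylogarithmic in $|V|$. The upper bound relaxes none of the constraints, and comes from an arithmetic lemma about splitting integers. For $k$ nested soft constraints, the worst-case number of states is exactly $k+1$ with random updates, and the instance size to the power $\Theta(k)$ with deterministic updates.

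## 1 Introduction

A patrolling robot or a fuzz tester should be correct, and it should also be hard to predict. Control improvisation [6] makes the second requirement part of the specification by bounding the probability of every individual behavior. Fremont and Seshia [7] extended it to systems that interact with an adversary. They characterized realizability using the *width* of a game, which counts the winning plays available against a worst-case adversary, and gave a polynomial-time synthesis algorithm for deterministic finite automata (DFAs).

They also showed by example that randomness has a cost in memory. An ordinary reachability game can be won by looking only at the current position, but an improviser may need to know how that position was reached. Their improviser therefore carries two counters, recording how many plays it still intends to use. Over a horizon of $n$ moves, these counters can take $2^{\Omega(n)}$ values at a single position.

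In this paper we ask how much an improviser must remember. There is reason to expect an exponential answer. Each time the adversary deviates from worst-case play, it gives us some spare plays. The total number of spare plays is a sum along the history, and the constraints can force a later move to depend exactly on how many plays are still in use. We show that the spare plays can nevertheless be divided among our moves so that the counter is always a sum of *two* numbers from a short list. This gives a bound quadratic in the size of the automaton, and we prove that the exponent 2 is optimal.

Later work on improvisation has treated entropy constraints in stochastic games [10] and cost and diversity constraints [8]. To our knowledge, the counters and the example of [7] were still the best upper and lower bounds on memory for RCI.

The distinction between deterministic and stochastic memory updates is well established [4, 9], and stochastic updates are known to give small strategies for multi-objective problems [1, 3]. Our stochastic construction uses an idea from that literature, namely to remember only a vertex of a polytope of achievable guarantees [3]. Chen et al. [2] study the memory needed to attain an expected payoff exactly against every opponent. These works constrain expectations or probabilities of a few events, whereas RCI also bounds the probability of each of exponentially many plays.

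All of our results concern DFA specifications, and count memory beyond the current state and time. They are as follows:

- A stochastic-update improviser with $k+1$ states for $k$ nested soft constraints, and a matching lower bound. For the problem of [7] this is one bit, flipped at most once (Sec. 4).
- A deterministic-update improviser for the problem of [7], built in polynomial time. Over a fixed alphabet it has $|V|^2\operatorname{poly}(n,b)$ states, where $b$ is the bit length of $\rho$ (Sec. 5).
- A structural consequence for width: for any $m$ up to the width, a polynomial-size DFA selects exactly $m$ winning plays against every deterministic adversary (Sec. 5).
- A lower bound of $\Omega(|V|^2/\log^4|V|)$ states for deterministic updates, with $n,b=O(\log^2|V|)$ (Sec. 6).
- Upper and lower bounds $|\mathcal C|^{\Theta(k)}$ for deterministic updates, on instances $\mathcal C$ with $k$ nested soft constraints (Sec. 7).

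Section 8 collects the bounds and lists the questions they leave open.

## 2 Background

### 2.1 Notation

Fix an alphabet $\Sigma$ with $|\Sigma|\ge2$ and a horizon $n\ge1$. A *history* is a word of length at most $n$, and a *play* is a word of length $n$. We append a symbol after histories of even length, and the adversary does so after histories of odd length. A *strategy* maps histories to distributions over $\Sigma$, and an *adversary* is a strategy for the second player. A history is *consistent* with a deterministic adversary if all of the second player's moves in it are the ones that adversary prescribes.

Logarithms are base 2. The residue $x\bmod 2^p$ is always taken in $[0,2^p)$.

### 2.2 Improvisation and Width

**Definition 2.1.** An *instance with $k\ge 1$ nested soft constraints* consists of sets of plays $A_1\subseteq\dots\subseteq A_k\subseteq A_{k+1}=I$ and rationals $\epsilon_1,\dots,\epsilon_k\in[0,1]$ and $\rho\in(0,1]$. Put $K=k+1$ and $\epsilon_K=0$. A strategy is *improvising* if, against every adversary, each play has probability at most $\rho$ and $\Pr(A_t)\ge1-\epsilon_t$ for $1\le t\le K$. The instance is *realizable* if such a strategy exists.

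The *level* of a play in $I$ is the least $t$ such that it lies in $A_t$. The problem of [7] is the case $k=1$. There we write $A=A_1$, and call plays of level 1 *admissible* and plays of level 2 *inadmissible*. Larger $k$ expresses requirements such as "finish within 20 steps half of the time, and within 30 steps nine times out of ten."

The *width* of $X\subseteq\Sigma^n$ given a history $h$ satisfies the following recursion [7, Sec. 4], which we take as its definition:

$$
W(X|h)=\begin{cases}
1\text{ if }h\in X,\text{ and }0\text{ otherwise} & \text{when } |h|=n,\\
\sum_{u\in\Sigma}W(X|hu) & \text{on our turn},\\
\min_{u\in\Sigma}W(X|hu) & \text{on the adversary's turn}.
\end{cases}
$$

We write $W(X)$ for the width given the empty history. By induction, $W(X)$ is the least number of plays of $X$ consistent with a deterministic adversary.

**Definition 2.2.** A strategy is *optimal* if, against every adversary, each play has probability at most $\rho$ and $\Pr(A_t)\ge\min(1,\rho W(A_t))$ for $1\le t\le K$.

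The next lemma is the necessity argument of [7], applied to each level.

**Lemma 2.1.** *If an instance is realizable, then $W(I)\ge1/\rho$ and every optimal strategy is improvising.*

*Proof.* Some adversary is consistent with only $W(A_t)$ plays of $A_t$. An improvising strategy gives each of them probability at most $\rho$, so $1-\epsilon_t\le\min(1,\rho W(A_t))$. The case $t=K$ gives $W(I)\ge 1/\rho$. ∎

## 3 Problem Definition

### 3.1 Motivating Example

*Running Example.* Let $k=1$, $\rho=1/4$ and $\epsilon_1=3/4$. The adversary picks $d\in\{1,2,3,4\}$. We either take one of $4-d$ inadmissible routes or go on. If we go on, the adversary either offers us $d$ admissible routes or sends us to a junction $F$. The junction is the same for every $d$, and offers one admissible route and four inadmissible ones.

Here $W(I)=4$ and $W(A)=1$. Against an adversary that avoids $F$ there are only four routes, so we must go on with probability exactly $d/4$. Against an adversary that chooses $F$ there is only one admissible route, and it must have probability exactly $1/4$. So at $F$ we must take that route with probability exactly $1/d$.

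A controller whose memory is a function of the history must therefore remember $d$. A controller that can store the result of a coin flip need not.

### 3.2 Finite-Memory Improvisers

A *DFA instance* $\mathcal C$ presents $A_1,\dots,A_K$ by one automaton with state set $V$ and $K$ nested sets of accepting states. If the hard and soft specifications are separate DFAs, as in [7], we use the reachable part of their product. In the size $|\mathcal C|$, the horizon is written in unary and the rationals in binary. We write $b$ for the bit length of $\rho$.

The *position* of a history consists of its length and the state it reaches. The widths $W(A_t|h)$ depend only on the position, and dynamic programming computes them in polynomial time [7, Sec. 6].

**Definition 3.1.** A *stochastic-update machine* has a finite set of memory states, together with:

- an initial distribution on memory states;
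- a distribution on our next move, for each position and memory state;
- a distribution on the next memory state, for each position, memory state and symbol played by either player.

It is a *deterministic-update machine* if the initial state and all memory updates are deterministic. Its moves may still be random.

These are the classes RRR and DRD of [9]. A machine induces a strategy by conditioning on the history, and we call the machine improvising or optimal if that strategy is.

### 3.3 Game Graphs

We describe our lower bounds by rooted acyclic graphs. Each inner vertex belongs to one player and has two outgoing edges. Each leaf either is losing or has a level.

Such a graph becomes a DFA instance over $\{0,1\}$, with a linear number of states, by spending two moves on each edge. At our vertices, our symbol selects the edge and the adversary's symbol is ignored. At the adversary's vertices, we must play 0 and its symbol selects the edge. At a leaf, we must play 0 until the horizon, which is twice the depth of the graph, and the adversary's symbols are ignored.

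We identify a path with the history in which all forced or ignored symbols are 0. If all paths to a vertex have the same length, that vertex is a single position.

A choice among $2^g$ options is a complete binary tree. A *pool* of $z$ plays of level $t$ is a graph owned by us with exactly $z$ paths to non-losing leaves, all of level $t$. It needs only $O(\log(z+2))$ vertices: let a pool of size $z\ge 2$ branch into pools of sizes $\lfloor z/2\rfloor$ and $\lceil z/2\rceil$, and share pools of equal size.

Given our strategy, the *mass* of a history is the product of the probabilities of our moves in it, divided by $\rho$. Mass is divided among our moves and is unchanged by the adversary's moves. Under an improvising strategy, every play has mass at most 1 and plays outside $I$ have mass 0.

**Lemma 3.1.** *Suppose a deterministic adversary is consistent with exactly $(1-\epsilon_t)/\rho$ plays of $A_t$. Then every improvising strategy gives each of these plays mass 1.*

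*Proof.* Their masses are at most 1 each and sum to at least $(1-\epsilon_t)/\rho$. ∎

## 4 Stochastic Updates

**Theorem 4.1.** *Every DFA instance with $k$ nested soft constraints and $W(I)\ge1/\rho$ has an optimal stochastic-update machine with $k+1$ states, computable in polynomial time. For each $k\ge1$, some realizable DFA instance has no improvising machine with fewer states.*

Write $W_t(h)=W(A_t|h)$ and $W_0(h)=0$. The memory is a *mode* $j\in\{1,\dots,K\}$, and we maintain $W_j(h)>0$. In mode $j$ we play $u$ with probability $W_j(hu)/W_j(h)$. This is the walk weighted by widths discussed in [7], which goes back to [11].

Modes are chosen by a procedure $\mathrm{Draw}(x,h)$, defined for $0<x\le W_K(h)$. It finds the least $i$ with $W_i(h)\ge x$ and writes

$$x=\theta W_i(h)+(1-\theta)W_{i-1}(h),\qquad 0<\theta\le1 .$$

It returns $i$ with probability $\theta W_i(h)/x$, and $i-1$ with probability $(1-\theta)W_{i-1}(h)/x$.

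The initial mode is drawn with $x=1/\rho$ at the empty history. When the adversary moves from $h$ to $hu$, we replace the mode $j$ by $\mathrm{Draw}(W_j(h),hu)$. Since $W_j(hu)\ge W_j(h)$, this call is defined and the mode never increases.

*Running Example.* We start in mode 2. If $d=2$ and we are sent to $F$, then $x=2$ and the widths at $F$ are 1 and 5. So $\theta=1/4$, and we switch to mode 1 with probability $3/8$. The admissible route is then taken with probability $\frac38+\frac58\cdot\frac15=\frac12$, as required.

*Proof (of Theorem 4.1).* Say that a way of playing from $h$ *serves* $x$ if, against every adversary, each continuation has probability at most $1/x$ and each $A_t$ has probability at least $\min(x,W_t(h))/x$.

Suppose that every mode $j$ with $W_j(h)>0$ serves $W_j(h)$ at $h$. We claim that starting in mode $\mathrm{Draw}(x,h)$ then serves $x$. A continuation has probability at most $\theta/x+(1-\theta)/x=1/x$. With all widths taken at $h$, we also have

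$$\Pr(A_t)\ge\frac{\theta\min(W_i,W_t)+(1-\theta)\min(W_{i-1},W_t)}{x}=\frac{\min(x,W_t)}{x},$$

where the equality follows by considering $t\ge i$ and $t\le i-1$ separately.

We now prove the supposition by backward induction on $h$. It is immediate for plays. On our turn, a possible continuation starting with $u$ has probability at most $\frac{W_j(hu)}{W_j(h)}\cdot\frac1{W_j(hu)}=\frac1{W_j(h)}$. Nesting gives $\min(W_j,W_t)=W_{\min(j,t)}$, so

$$\Pr(A_t)\ge\sum_u \frac{W_{\min(j,t)}(hu)}{W_j(h)}=\frac{W_{\min(j,t)}(h)}{W_j(h)}.$$

On the adversary's turn, the claim shows that we serve $W_j(h)$ at each $hu$. This suffices because $W_t(hu)\ge W_t(h)$. Finally, the initial draw serves $1/\rho$, which is optimality.

For the lower bound, let $G_j$ be a graph owned by us with one play of each level $1,\dots,j$. We first choose $j\in\{1,\dots,K\}$, using a complete binary tree whose spare leaves are losing. The adversary then sends us either to $G_j$ or to a shared copy $F$ of $G_K$. Put $1/\rho=\sum_j j$ and $1-\epsilon_t=\rho\sum_j\min(t,j)$. Since $W(A_t)=\sum_j\min(t,j)$, the first part of the theorem shows that the instance is realizable.

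Apply Lemma 3.1 with $t=K$ to the adversary that never chooses $F$. This shows that branch $j$ has mass $j$. Apply it again with $t=j$ to the adversary that chooses $F$ only in branch $j$. This shows that, on reaching $F$ through branch $j$, we are uniform on its $j$ plays of lowest level. These $K$ distributions are linearly independent. Each is a mixture of the distributions generated from $F$ by the individual memory states, so there are at least $K$ states. ∎

## 5 Deterministic Updates

### 5.1 The Quadratic Bound

**Theorem 5.1.** *Every DFA instance with one soft constraint and $W(I)\ge1/\rho$ has an optimal deterministic-update machine with*

$$O\big(|V|^2\,|\Sigma|^2\,n^2\,(n\log|\Sigma|+b)^3\big)$$

*states. The complete table of this machine can be computed in polynomial time.*

The proof also gives a statement about width alone. The width guarantees *at least* $W(X)$ plays against each adversary, and a small automaton can turn this into an equality.

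**Corollary 5.1.** *Let $X$ be the set of length-$n$ words accepted by a given DFA, and let $0\le m\le W(X)$ be an integer. In time polynomial in $n$ and the size of the DFA, one can construct a DFA for a set $Y\subseteq X$ such that every deterministic adversary is consistent with exactly $m$ plays of $Y$.*

### 5.2 Construction: Discussion

The improviser of [7] divides its counters greedily, filling the available moves in alphabetical order. All spare plays then collect on the last move.

**Proposition 5.1.** *There is a fixed DFA specification for which the strategy of [7, Algorithm 1], with its greedy partition, needs $2^{\Omega(n)}$ states when implemented by a deterministic-update machine.*

The proof is in Appendix A. Rounding the counters would reduce their range, but rounding errors can violate the constraints, since Lemma 3.1 forces some probabilities exactly.

We make two changes. First, we drop the counter for admissible plays and always use all of them. Second, we keep the remaining counter $r$ in the form $f_0+f_1$, where each $f_e$ is roughly a block of binary digits taken from a capacity that occurs in the game.

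Suppose $r$ must be divided between two moves with capacities $c_0$ and $c_1$. If it fits into one of them, it goes there unchanged. Otherwise, let $2^p$ be roughly the slack $c_0+c_1-r$. Move $e$ must receive a value close to $c_e$, so its digits above place $p$ are nearly determined by $c_e$. Its digits below place $p$ are free, and we copy them from $f_e$. Each move thus inherits one old summand and gains one new one, and the number of summands stays at two.

### 5.3 Construction: Details

We state the arithmetic lemma in a form that Sec. 7 can also use. Fix integers $L\ge1$ and $\mu\ge2$, and a set $\Gamma\subseteq\{0,\dots,2^L\}$ of *capacities* containing 0.

**Definition 5.1.** A *head* is a multiple of $2^p$ in the interval $(c-(2\mu+1)2^p,\;c]$, for some $c\in\Gamma$ and $0\le p\le L$. A *fragment* is a head, or the residue of a head modulo $2^q$ for some $0\le q\le L$. Let $R$ be the set of all sums of a head and a fragment.

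Heads may be negative. There are $O(\mu|\Gamma|L)$ heads and $O(\mu|\Gamma|L^2)$ fragments, so

$$|R|=O(\mu^2|\Gamma|^2L^3).\tag{1}$$

We use three immediate properties:

- Every element of $R$ is a sum of two fragments.
- Fragments are closed under reduction modulo $2^p$ for $0\le p\le L$.
- $\Gamma\subseteq R$, since capacities are heads and 0 is a fragment.

**Lemma 5.1.** *Let $1\le m\le\mu$, let $c_1,\dots,c_m\in\Gamma$, and let $f_1,\dots,f_m$ be fragments with $0\le\sum c_i-\sum f_i\le2^L$. Then there are $z_1,\dots,z_m\in R$ with $z_i\le c_i$ for all $i$ and $\sum z_i=\sum f_i$.*

*Proof.* Put $s=\sum c_i-\sum f_i$, and take the least $p\ge0$ with $s<2m\cdot2^p$. Then $p\le L$, and either $p=0$ or $s\ge m2^p$. Define

$$d_i=(c_i-f_i)\bmod2^p\quad(i<m),\qquad d_m=s-\sum_{i<m}d_i .$$

In both cases $d_m\ge0$, so every $d_i$ lies in $[0,2m\cdot2^p)$.

Let $z_i=c_i-d_i$. Then $z_i\le c_i$ and $\sum z_i=\sum f_i$. We have $z_i\equiv f_i\pmod{2^p}$ for $i<m$ by construction, and therefore also for $i=m$. So $z_i-(f_i\bmod2^p)$ is a multiple of $2^p$ in $(c_i-(2m+1)2^p,\;c_i]$, which makes it a head. Since $f_i\bmod 2^p$ is a fragment, $z_i\in R$. ∎

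**Lemma 5.2.** *Let $c_0,c_1\in\Gamma$ and $r\in R$ satisfy $0\le r\le c_0+c_1\le2^L$. Then $r=r_0+r_1$ for some $r_0,r_1\in R$ with $0\le r_e\le c_e$.*

*Proof.* If $r\le c_e$ for some $e$, take $r_e=r$ and $r_{1-e}=0$. Otherwise write $r$ as a sum of two fragments and apply Lemma 5.1. The resulting parts are nonnegative because $r_e=r-r_{1-e}\ge r-c_{1-e}>0$. ∎

To apply these lemmas, replace our choice at each position by a binary tree with one leaf per symbol. Call the positions and the inner vertices of these trees *nodes*. There are at most $|V||\Sigma|(n+1)$ nodes. The width at an inner vertex is the sum of the widths at its two children.

Write $\rho=P/Q$ in lowest terms, and put

$$w_t(v)=P\cdot W(A_t|v),\qquad w_0(v)=0,\qquad L=\lceil\log(P|\Sigma|^n)\rceil .$$

Every $w_t(v)$ is at most $2^L$. The assumption $W(I)\ge1/\rho$ says that $Q\le w_K(v_*)$, where $v_*$ is the initial node.

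For $k=1$, let $a(v)=w_1(v)$ and $c(v)=w_2(v)-w_1(v)$. Let $r_*=\max(0,Q-a(v_*))$, so that $r_*\le c(v_*)$. Take $\mu=2$, and let $\Gamma$ consist of $0$, $r_*$ and all the values $c(v)$.

> **Algorithm 1.** Start at $v_*$ with $r=r_*$, and repeat until the game ends:
>
> 1. At one of our nodes $v$, with children $v_0$ and $v_1$, split $r=r_0+r_1$ by Lemma 5.2 with capacities $c(v_0)$ and $c(v_1)$. Move to $v_e$ with probability $(a(v_e)+r_e)/(a(v)+r)$, and set $r\gets r_e$.
> 2. When the adversary moves to $v'$, set $r\gets\min(r,c(v'))$.

We fix one split for each pair $(v,r)$. Both steps preserve the invariant $r\in R\cap[0,c(v)]$.

*Running Example.* Initially $a=1$ and $r=3$. The inadmissible routes have capacity $4-d$ and going on has capacity $d-1$. So we reach $F$ with $r=d-1$, and take the admissible route with probability $1/(1+r)=1/d$.

**Lemma 5.3.** *Suppose Algorithm 1 is at $v$ with counter $r$, and $x=a(v)+r>0$. Then against every adversary the play ends in $I$, each continuation has probability at most $P/x$, and $\Pr(A)\ge a(v)/x$.*

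*Proof.* We use backward induction. At the end of the game we have $0<x\le w_2(v)\le P$. So the play is in $I$ and $P/x\ge1$. If $a(v)>0$, the play is also in $A$.

At our nodes, put $x_e=a(v_e)+r_e$, so that $x=x_0+x_1$. A child with $x_e=0$ is never chosen and has $a(v_e)=0$. A continuation through any other child has probability at most $(x_e/x)(P/x_e)=P/x$. Similarly, $\Pr(A)\ge\sum_e a(v_e)/x=a(v)/x$.

Finally, suppose the adversary moves to $v'$. The new value of $x$ is $x'=\min(a(v')+r,\;w_2(v'))$. Since $a(v')\ge a(v)$ and $w_2(v')\ge w_2(v)\ge x$, we have

$$x'\ge x\qquad\text{and}\qquad\frac{a(v')}{x'}\ge\frac{a(v')}{a(v')+r}\ge\frac{a(v)}{a(v)+r}.$$

So the guarantees at every possible $v'$ imply those claimed at $v$. ∎

*Proof (of Theorem 5.1).* Initially $x=\max(Q,a(v_*))$. Hence $P/x\le\rho$ and $a(v_*)/x=\min(1,\rho W(A))$, and Lemma 5.3 shows that Algorithm 1 is optimal.

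The symbol we play determines our path through the binary tree. So the new counter is a function of the position, the old counter and the symbol. This gives a deterministic-update machine with states in $R$, and (1) gives the stated bound. We can list $R$ in polynomial time, with a decomposition of each element into two fragments, and then compute every entry of the table. ∎

*Proof (of Corollary 5.1).* Take $L=\lceil n\log|\Sigma|\rceil$ and $\mu=2$, and let $\Gamma$ consist of $0$, $m$ and the widths $W(X|v)$. The new DFA stores a position and a counter $r\in R\cap[0,W(X|v)]$, initially $m$. It splits $r$ by Lemma 5.2 at our nodes. It keeps $r$ at the adversary's moves, which cannot decrease the width. It accepts after $n$ symbols if $r=1$, which implies that the play is in $X$. By backward induction, from counter $r$ every deterministic adversary is consistent with exactly $r$ accepted continuations. ∎

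## 6 A Quadratic Lower Bound

The counter in Algorithm 1 refers to two earlier nodes. We now show that a second reference is sometimes unavoidable, even if the improviser may use arbitrary real probabilities.

**Theorem 6.1.** *There is an infinite family of realizable DFA instances over $\{0,1\}$, with one soft constraint and $n,b=O(\log^2|V|)$, for which every improvising deterministic-update machine has $\Omega(|V|^2/\log^4|V|)$ states.*

In particular, no bound of the form $|V|^{2-\delta}\operatorname{poly}(n,b)$ with $\delta>0$ is possible.

We need integers that cannot all be written as pairwise sums from a small set. Such questions were studied by Erdős and Newman [5], and the standard short-cycle argument below is enough for us.

**Lemma 6.1.** *Let $g\ge1$, $M=2^g$ and $B=M^{2g}$. There are integers $s_1,\dots,s_M\in[1,B)$ with the following property. If $T$, $x_i$ and $x_i'$ are reals with $x_i+x_i'=T-s_i$ for all $i$, then $|\{x_1,\dots,x_M\}|+|\{x'_1,\dots,x'_M\}|\ge M/2$.*

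*Proof.* Choose the $s_i$ in turn. At each step avoid every value that is a sum of at most $g$ earlier terms minus a sum of at most $g-1$ earlier terms. This forbids at most $M^{2g-1}<B-1$ values. As a result, no two disjoint nonempty index sets of the same size, at most $g$, have equal sums.

Form a bipartite graph whose two sides are the distinct values of the $x_i$ and of the $x_i'$, with edge $i$ joining $x_i$ to $x_i'$. The $s_i$ are distinct, so this is a simple graph with $M$ edges. The two classes of alternate edges in a cycle cover the same vertices, so they have equal sums of $s_i$. Hence there is no cycle of length at most $2g$.

Suppose there were fewer than $M/2$ vertices. Repeatedly deleting vertices of degree at most 2 could not remove all $M$ edges, so it would leave a subgraph of minimum degree at least 3. From any vertex of that subgraph there are at least $3\cdot2^{g-1}>M$ non-backtracking walks of length $g$. Their endpoints are distinct because there are no short cycles, a contradiction. ∎

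*Proof (of Theorem 6.1).* Take $M$, $B$ and the $s_i$ from Lemma 6.1, and let $T=(2M+1)B$. For $1\le j\le M$, put $c_{j0}=jB$ and $c_{j1}=T-jB$. These are $2M$ distinct multiples of $B$. Set $\rho=1/T$ and $1-\epsilon_1=2/T$, and use the following game.

1. The adversary picks $i\in\{1,\dots,M\}$.
2. We either enter a pool of $s_i$ inadmissible plays or go on.
3. The adversary sends us either to a pool of $T-s_i$ admissible plays or to a vertex shared by all $i$. At that vertex it picks $j\in\{1,\dots,M\}$.
4. We pick $e\in\{0,1\}$.
5. The adversary sends us either to a pool of $c_{je}$ admissible plays or to a vertex $F$ shared by all $j$ and $e$.
6. At $F$ we choose between one admissible leaf and a pool of $T$ inadmissible plays.

The widths of $(A,I)$ are $(1,c_{je})$ at step 5, $(2,T)$ at step 4, $(2,T-s_i)$ at step 3, and $(2,T)$ at the root. So the instance is realizable by Theorem 4.1. It has $M\le|V|=O(M\log^2M)$ and $n,b=O(\log^2M)$, and $F$ is a single position.

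Fix an improvising deterministic-update machine, and let $x_{ije}$ be the mass of the path to $F$ through $i$, $j$ and $e$. We use three kinds of adversary.

- The adversary that picks $i$ and then the pool in step 3 is consistent with exactly $T$ plays of $I$. By Lemma 3.1, going on in step 2 has mass $T-s_i$. Therefore $x_{ij0}+x_{ij1}=T-s_i$.
- The adversary could choose the pool in step 5, so $x_{ije}\le c_{je}$. Together with the previous equation, this gives $x_{ije}\in(c_{je}-B,\;c_{je}]$.
- The adversary that picks $i$ and $j$ and always chooses $F$ is consistent with exactly two admissible plays. By Lemma 3.1, both have mass 1. So at $F$ the machine picks the admissible leaf with probability $1/x_{ije}$.

By the third point, different values of $x_{ije}$ require different memory states. By the second, different pairs $(j,e)$ give values in disjoint intervals. By the first and Lemma 6.1, each $j$ contributes at least $M/2$ values. The machine therefore has at least $M^2/2=\Omega(|V|^2/\log^4|V|)$ states. ∎

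## 7 Nested Soft Constraints

With several soft constraints, the two kinds of memory separate further. Deterministic memory remains polynomial for each fixed $k$, but the degree grows linearly with $k$.

**Theorem 7.1.** *Every DFA instance $\mathcal C$ with $k$ nested soft constraints and $W(I)\ge1/\rho$ has an optimal deterministic-update machine with $|\mathcal C|^{O(k)}$ states.*

We use the nodes and scaled widths of Sec. 5.3. Put $y_t^*=\min(Q,w_t(v_*))$. Take $\mu=2K$, and let $\Gamma$ consist of all differences $w_{t'}(v)-w_t(v)$ with $0\le t\le t'\le K$, together with the differences $y_t^*-y_{t-1}^*$.

**Definition 7.1.** A *ledger* is a list of at most $K$ entries $(z_i,\lambda_i)$, with *amounts* $z_i\in R$ and nondecreasing *labels* $\lambda_i\in\{1,\dots,K\}$. Its *demands* are $y_t=\sum_{\lambda_i\le t}z_i$. The ledger *fits* a node $v$ if $0=y_0\le y_1\le\dots\le y_K$ and $y_t\le w_t(v)$ for all $t$.

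Individual amounts may be negative. The following lemma takes the place of Lemma 5.2, and is proved in Appendix A.

**Lemma 7.1.** *Suppose a ledger with demands $y$ fits one of our nodes. Then there are ledgers fitting its two children whose demands satisfy $y_t^0+y_t^1\ge y_t$ for all $t$, with equality for $t=K$.*

*Proof (of Theorem 7.1).* The memory is a ledger, so there are at most $(K|R|+1)^K=|\mathcal C|^{O(k)}$ states. The initial entries are $(y_t^*-y_{t-1}^*,\,t)$ for $1\le t\le K$. At our nodes we apply Lemma 7.1, move to child $e$ with probability $y_K^e/y_K$, and adopt its ledger. At the adversary's moves we keep the ledger, which still fits because no width decreases.

We claim that from a fitting ledger with $y_K>0$, each continuation has probability at most $P/y_K$ and $\Pr(A_t)\ge y_t/y_K$. At the end of the game this holds because $y_K\le P$, and $y_t>0$ implies that the play is in $A_t$. The adversary's moves leave the claimed bounds unchanged. At our nodes, a child with $y_K^e=0$ has all demands zero. Averaging over the remaining children gives the bounds $P/y_K$ and $(y_t^0+y_t^1)/y_K\ge y_t/y_K$.

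Initially $y_K=Q$ and $y_t/y_K=\min(1,\rho W(A_t))$, so the machine is optimal. ∎

**Theorem 7.2.** *For every $k\ge1$ and every power of two $M\ge2$, there is a realizable DFA instance over $\{0,1\}$, with $k$ nested soft constraints and size $(kM)^{O(1)}$, for which every improvising deterministic-update machine has at least $M^k$ states.*

Taking $M\ge k$ gives the lower bound $|\mathcal C|^{\Omega(k)}$. Taking $M=2$ gives instances of size polynomial in $k$ that need $2^k$ states with deterministic updates, while $k+1$ suffice with stochastic updates.

*Proof.* We chain together $k$ versions of the running example. Put $\rho=M^{-k}$ and $1-\epsilon_t=\rho M^{t-1}$. The game has phases $j=k+1,k,\dots,2$, each starting at a single vertex. Phase $j$ is as follows.

1. The adversary picks $d_j\in\{1,\dots,M\}$.
2. We either enter a pool of $(M-d_j)M^{j-2}$ plays of level $j$ or go on.
3. The adversary either ends the phase or *tests* us. A test ends the game by offering a pool of $d_jM^{j-2}$ plays of level 1 and, if $j\le k$, also a pool of $M^k$ plays of level $j+1$.

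After the last phase we reach a vertex $F$, which offers one leaf of level 1 and a pool of $M^k$ plays of level 2. The graph has $O(k^2M\log M)$ vertices, and $F$ is a single position.

Consider a deterministic adversary that tests in phase $j$. It is consistent with at least $M^{j-2}$ plays of $A_1$, exactly $M^{j-1}$ plays of $A_j$, and at least $M^k$ plays of each $A_t$ with $t>j$. An adversary that never tests is consistent with exactly one play of $A_1$ and at least $M^k$ plays of $A_2$. Hence $W(A_t)\ge M^{t-1}$ for all $t$, and the instance is realizable by Theorem 4.1.

Lemma 3.1, applied with $t=j$ to a test in phase $j$, shows that the pool in step 2 has mass exactly $(M-d_j)M^{j-2}$. So the path to $F$ has mass

$$x=M^k-\sum_{j=2}^{k+1}(M-d_j)M^{j-2}=1+\sum_{j=2}^{k+1}(d_j-1)M^{j-2},$$

which takes every value from 1 to $M^k$. Now apply Lemma 3.1 with $t=1$ to the adversaries that never test. It shows that at $F$ the machine picks the leaf of level 1 with probability $1/x$. Each value of $x$ therefore needs its own memory state. ∎

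## 8 Conclusion

For DFA specifications, an improviser never needs counters with exponentially many values to solve the problem of [7]. One stochastically updated bit is enough, and so are $O(\log|\mathcal C|)$ deterministically updated bits, with no loss in any constraint. Table 1 gives the bounds.

**Table 1.** Worst-case number of memory states, beyond the current position, for realizable DFA instances over a fixed alphabet.

| Soft constraints | Stochastic updates | Deterministic: upper bound | Deterministic: lower bound |
|---|---|---|---|
| one | exactly $2$ | $\lvert V\rvert^2\operatorname{poly}(n,b)$ | $\Omega(\lvert V\rvert^2/\log^4\lvert V\rvert)$ |
| $k$ nested | exactly $k+1$ | $\lvert\mathcal C\rvert^{O(k)}$ | $\lvert\mathcal C\rvert^{\Omega(k)}$ |

Several questions remain. Our lower bounds use growing automata, and we do not know whether a fixed automaton can require unbounded deterministic memory as the horizon grows. We have not determined the exact exponent for $k\ge2$. The lower bounds also use instances at the boundary of realizability, so it would be useful to know how quickly the required memory falls when $\rho$ and the $\epsilon_t$ are relaxed. Finally, both constructions depend on nesting, and we leave incomparable soft constraints open.

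## A Detailed Proofs

*Proof (of Proposition 5.1).* Let $\Sigma=\{0,1,2,3\}$ in its natural order, and let $A=I$. Take $n=2m$ with $m$ divisible by 4, and $\rho=3^{-m}$.

The automaton starts in a main part, where our symbols 1, 2 and 3 are allowed and keep us there. Our symbol 0 is forbidden in the main part unless the adversary has just played 1. In that case it leads to a side part, where we may use only 0 and 1 from then on. A play is accepted if we use no forbidden symbol.

Suppose it is our turn in the main part with $t$ rounds left. Let $\beta_t=1$ if the adversary has just played 1, and $\beta_t=0$ otherwise. The widths after our four symbols are

$$\beta_t2^{t-1},\quad3^{t-1},\quad3^{t-1},\quad3^{t-1}.$$

The two counters of [7] are equal here, and start at $3^m$. From counter $3^t-D$, the greedy partition gives symbol 3 the counter $3^{t-1}-D-\beta_t2^{t-1}$, provided this is positive. Since $2^m<3^{3m/4}$, it stays positive if we play 3 in each of the first $m/4$ rounds. After our last such move the counter is

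$$3^{3m/4}-\sum_{t=3m/4+1}^{m-1}\beta_t2^{t-1}.$$

The adversary can thus produce $2^{m/4-1}$ counter values at one position. From counter $x$, the strategy is uniform on $x$ continuations against any deterministic adversary. So different values require different memory states, and at least $2^{n/8-1}$ states are needed. ∎

*Proof (of Lemma 7.1).* Write $w_t$ for the scaled widths at the node and $w_t^0,w_t^1$ for those at its children, so that $w_t=w_t^0+w_t^1$. We use induction on the number of entries. We prove in addition that neither new ledger has more entries than the given one, or a label above its largest label. An empty ledger splits into two empty ledgers.

Let $j$ be the largest label, and put $z=y_j-y_{j-1}\ge0$. Deleting the entries labeled $j$ leaves a fitting ledger. Split it by induction, obtaining demands $\bar y^0,\bar y^1$ with totals $\bar x_e=\bar y_K^e$. Then $\bar x_0+\bar x_1=y_{j-1}$.

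If $\bar x_e+z\le w_j^e$ for some $e$, append the deleted entries to ledger $e$. Its demands below level $j$ are unchanged and the others become $\bar x_e+z$, so we are done.

From now on assume that $\bar x_e+z>w_j^e$ for both $e$. Put $s_t=w_t-y_t\ge 0$. Then

$$w_j^e-s_j=y_j-w_j^{1-e}>y_j-z-\bar x_{1-e}=\bar x_e .$$

For $t<j$ we also have $\bar x_e\ge\bar y_t^e\ge y_t-\bar y_t^{1-e}\ge y_t-w_t^{1-e}$. Hence

$$w_j^e-s_j\ge y_t-w_t^{1-e}\qquad(0\le t\le j).\tag{2}$$

We now discard the two ledgers obtained by induction and build new ones in three steps.

*Step 1: choosing the amounts.* Let $\Lambda$ be the set of labels in the given ledger. Call $t\in\Lambda\cup\{0\}$ a *cut* if $s_t\le s_{t'}$ for all $t'\in\Lambda$ with $t'>t$. Both 0 and $j$ are cuts. With $\lambda_0=0$, put

$$c_i^e=w^e_{\lambda_i}-w^e_{\lambda_{i-1}}\in\Gamma .$$

For consecutive cuts $t<t'$, telescoping gives

$$\sum_{t<\lambda_i\le t'}(c_i^0+c_i^1-z_i)=s_{t'}-s_t\in[0,2^L].$$

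Each $z_i$ is a sum of two fragments, so Lemma 5.1 applies to this block of entries, with at most $2K$ capacities and equally many fragments. It gives amounts $z_i^e\in R$ with $z_i^e\le c_i^e$, such that $\sum(z_i^0+z_i^1)=\sum z_i$ over the block. Do this for every block, and define

$$u_t^e=\sum_{\lambda_i\le t}z_i^e,\qquad S_t^e=\sum_{\lambda_i\le t}(c_i^e-z_i^e),\qquad x_e=u_j^e .$$

The numbers $S_t^e$ are nonnegative and nondecreasing in $t$. We have $u_t^e\le w_t^e$ for all $t$, and $u_t^e=w_t^e-S_t^e$ for $t\in\Lambda$. At every cut, $S_t^0+S_t^1=s_t$. In particular $x_0+x_1=y_j$, and

$$x_e=w_j^e-s_j+S_j^{1-e}\ge0,\tag{3}$$

where the inequality follows from (2) with $t=0$.

*Step 2: checking the demands.* Let $t\in\Lambda$. A label $t'\ge t$ in $\Lambda$ that minimizes $s_{t'}$ is a cut. So $S_t^0+S_t^1\le s_{t'}\le s_t$, which gives $u_t^0+u_t^1\ge y_t$. By (2) and (3), for each $e$ we have

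$$x_e+u_t^{1-e}\ge\big(y_t-w_t^{1-e}+S_j^{1-e}\big)+\big(w_t^{1-e}-S_t^{1-e}\big)\ge y_t .$$

Also $x_0+x_1=y_j\ge y_t$. These four inequalities together say that

$$\min(x_0,u_t^0)+\min(x_1,u_t^1)\ge y_t\qquad(t\in\Lambda).\tag{4}$$

Define

$$y_t^e=\min\Big(x_e,\ \max_{0\le t'\le t}u_{t'}^e\Big).$$

This sequence starts at 0, is nondecreasing, is at most $w_t^e$, and equals $x_e$ for $t\ge j$. By (4), $y_t^0+y_t^1\ge y_t$ for $t\in\Lambda$. The same holds for all $t$, since $y_t$ changes only at elements of $\Lambda$. For $t=K$ both sides equal $y_j$.

*Step 3: choosing the labels.* Fix $e$. It remains to label the amounts $z_i^e$ so that their demands are $y^e$. For $1\le t\le K$, put $\varphi(t)=j$ if $\max_{0\le t'\le t}u_{t'}^e\ge x_e$. Otherwise $t<j$, and we let $\varphi(t)$ be the least $t'\le t$ attaining that maximum. Then $\varphi$ is nondecreasing, $\varphi(j)=j$, and $y_t^e=u^e_{\varphi(t)}$.

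Give $z_i^e$ the least label $t\ge1$ with $\varphi(t)\ge\lambda_i$. These labels are nondecreasing in $i$ and at most $j$. The new label of entry $i$ is at most $t$ exactly when $\lambda_i\le\varphi(t)$. So the demand at level $t$ is $u^e_{\varphi(t)}=y_t^e$. The number of entries is unchanged, which completes the induction. ∎
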